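# How Many Slices Does an Observation Pattern Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a user meets an item, a firm records many kinds of interaction at once. When they do not meet, it records none. All slices of the resulting tensor therefore share one observation pattern, and side information reaches no new user-item pairs. We ask how many slices are needed before a given pattern determines a generic tensor of slice rank $r$. Counting equations gives a lower bound $\nu$, computable by bipartite matching. We prove that for every connected pattern containing a fully observed $r\times r$ block, the answer lies between $\nu$ and $\nu+31$, whatever the rank and the size and shape of the pattern. The additive constant cannot be zero. Under a slightly stronger connectivity assumption, a small number of random pairs can replace the block. As a consequence, exact completion is possible from random patterns in which every user and every item appears in far fewer than $r$ pairs.

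## 1. Introduction

A retailer learns how a customer responds to a product only if the customer encounters it. One encounter yields many measurements, such as time on the page, clicks, cart activity and a purchase decision. Logging another measurement is cheap, while creating another encounter is expensive. To what extent can the first substitute for the second?

Farias and Li (2019) model $n$ types of interaction between $m$ users and $m$ items as the slices of a tensor of low *slice rank* $r$. In their discussion of completion (E-Companion, Section G), they note that on the order of $r^2+mr/n$ observations per slice are necessary. Their entries are revealed independently, so each new slice also reaches new user-item pairs. We hold the observed pairs fixed and ask:

*Given the set of pairs that have met, how many slices are needed to determine the whole tensor?*

Each user or item carries $r$ unknowns, and each observed pair supplies $n$ equations. So every group of users and items must touch enough pairs to pay for its unknowns. These equations are far from generic, because all pairs use the same $n$ bilinear forms, and the count is not always sufficient. Our main result is that it is wrong by at most an absolute number of slices.

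1. **A characterization.** For connected patterns containing an $r\times r$ block, the count gives the required number of slices to within 31 (Theorem 1). For each value of the count, some pattern needs at least one more slice (Proposition 2).
2. **Patterns without a block.** If no single user disconnects the pattern, then $O(r^2\log m)$ random pairs serve in place of the block (Theorem 2).
3. **Random patterns.** A shared random pattern with $(2+\epsilon)mr/(n-5)+O((m+r^2)\log m)$ pairs suffices (Corollary 1). The constant 2 is optimal.

These results concern identifiability of generic tensors from noiseless data. We do not give an efficient completion algorithm.

### 1.1. Related Work

**Completing one matrix.** Singer and Cucuringu (2010) and Király et al. (2015) relate completability to rigidity, and we use their linearization. Pimentel-Alarcón et al. (2016) give deterministic sampling conditions. Bernstein (2017) characterizes finite completability in rank two, and Garamvölgyi et al. (2025) show that high vertex connectivity suffices in every rank. Counting does not characterize completability of one matrix; see Brakensiek et al. (2024). Our result is closer in spirit to the counting theorem of Tay (1984) for body-bar frameworks, although there each constraint has its own free parameters.

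**Shared patterns.** The closest work is on fiber sampling: Sørensen and De Lathauwer (2019) for CP rank, Sørensen et al. (2025) for Tucker rank, and Sofi and De Lathauwer (2025) for tensor trains. These papers give efficient algorithms under sufficient conditions on the pattern. The last two learn a subspace from fully observed submatrices of an unfolding, which in our setting requires users or items with more than $r$ observed pairs. Corollary 1 covers patterns with no such user or item, and Theorem 1 is two-sided.

**Other patterns.** Zhang (2019) attains the parameter count with a designed scheme that samples different pairs in different slices. Ashraphijuo et al. (2019) state counting conditions for finite Tucker completability. Lemma 1 of their arXiv version infers algebraic independence of the equations from the number of variables that each subfamily involves. That inference fails in general, as the example in Proposition 2 shows, so we do not use it.

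**Techniques.** We bound a generic rank by degenerating to a special configuration, as in Draisma (2008) and Bernstein (2017). Adding random edges to finish a rigidity argument appears in Lew et al. (2023). Passing from finitely many completions to one with extra data appears in Pimentel-Alarcón et al. (2016), and doing so by deleting vertices appears in Tanigawa (2015). The main new ingredient is the construction in Sections B.3 and B.4. It directs the equations of each pair to the endpoint that needs them, while wasting only a bounded number of slices.

## 2. Model and Problem

Fix $1\le r<m$. A tensor $M\in\mathbb R^{m\times m\times n}$ has slice rank at most $r$ if
$$M^k_{ij}=u_i^\top S^kv_j$$
for some $u_i,v_j\in\mathbb R^r$ and $S^k\in\mathbb R^{r\times r}$. We call $M$ *generic* if the coordinates of these parameters are algebraically independent over $\mathbb Q$. This holds with probability one whenever the parameters have a joint density.

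A *pattern* is a set $\Omega$ of user-item pairs, viewed as a bipartite graph on all users and items. Let $\delta(\Omega)$ be its minimum degree. We observe $M^k_{ij}$ for every $(i,j)\in\Omega$ and every $k$. A *completion* is any tensor of slice rank at most $r$ that agrees with these observations.

**Definition 1.** $n^*(\Omega)$ is the least $n$ for which every generic $M$ with $n$ slices is its own only completion. It is infinite if there is no such $n$.

Uniqueness persists for all $n\ge n^*(\Omega)$, since the definition applies to any $n^*(\Omega)$ of the slices.

## 3. A Lower Bound

A *block* $B$ is the set of all pairs between some $r$ users and some $r$ items. It need not be observed. The remaining vertices are called *free*. For a set $X$ of vertices, let $e(X)$ be the number of pairs of $\Omega$ with at least one endpoint in $X$. Define
$$\nu_B(\Omega)=\max_{X}\left\lceil \frac{r|X|}{e(X)}\right\rceil,\qquad \nu(\Omega)=\max_B\nu_B(\Omega),$$
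where $X$ ranges over nonempty sets of free vertices.

By Hall's theorem, $\nu_B(\Omega)\le n$ exactly when $r$ copies of each free vertex can be matched into $n$ copies of each incident pair. So $\nu_B$ is computable in polynomial time. If $\Omega$ is connected, a spanning tree rooted in $B$ shows that $e(X)\ge|X|$, and hence $\nu_B(\Omega)\le r$.

**Proposition 1.** *Every pattern satisfies $n^*(\Omega)\ge\nu(\Omega)$. If $\Omega$ is disconnected, then $n^*(\Omega)=\infty$.*

The bound is not always attained, however many slices it calls for.

**Proposition 2.** *For every $n\ge1$, with $r=3n-1$, there is a connected pattern $\Omega$ containing a block $B$ such that $\nu_B(\Omega)=n$ and $n^*(\Omega)\ge n+1$.*

## 4. Completion Guarantees

Our main result says that all obstructions beyond the count together cost a bounded number of slices.

**Theorem 1.** *Let $\Omega$ be connected and contain a block $B$. Then*
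$$\nu_B(\Omega)\;\le\; n^*(\Omega)\;\le\;\nu_B(\Omega)+31.$$
*Moreover, $n^*(\Omega)\le 2\lceil (r-1)/\delta(\Omega)\rceil+4$.*

No expansion, regularity or girth assumption is made. The second upper bound is better when few slices are needed, but can be off by a factor of about two in general.

For example, take two fully observed markets, each with at least $2r$ users and $2r$ items, joined by one observed pair. For $r\ge2$ a single matrix cannot be completed, because one equation cannot align the two latent coordinate systems. By Theorem 1, six slices suffice at every rank.

A firm could obtain the block by surveying $r$ users about $r$ items. Random exploration works as well.

**Theorem 2.** *Let $\Omega$ be connected, and remain so after the deletion of any one user. Let $F$ consist of $t\ge10r^2\log(3m)$ independent uniformly random pairs. With probability at least $1-1/m$,*
$$n^*(\Omega\cup F)\le\min\left\{\nu(\Omega)+31,\;\;2\left\lceil\frac{r-1}{\delta(\Omega)}\right\rceil+4\right\}.$$

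**Corollary 1.** *For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $n\ge6$, and let $\Omega$ contain each pair independently with probability $p$, where*
$$m^2p\ge(2+\epsilon)\frac{mr}{n-5}+C_\epsilon(m+r^2)\log m.$$
*Then $n^*(\Omega)\le n$ with probability tending to one as $m\to\infty$, uniformly in $r$ and $n$.*

The model has $nr^2+2r(m-r)$ degrees of freedom, and a random pattern needs order $m\log m$ pairs to be connected. So Corollary 1 is asymptotically exact when $n\to\infty$ and its first term dominates. In that regime, forcing all slices to share one pattern costs nothing to first order. Table 1 summarizes the comparison.

| Approach | Observed pairs |
|---|---|
| Any method (necessary) | $r^2+2r(m-r)/n$ |
| Completing each slice separately (necessary) | $r(2m-r)$ |
| Completing a user or item unfolding (necessary) | $mr$ |
| Corollary 1 (sufficient) | $(2+\epsilon)mr/(n-5)+O((m+r^2)\log m)$ |

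Table 1: Data requirements when all slices share one pattern.

## 5. Conclusion

Once the pattern is connected and contains a block, a matching problem gives the amount of side information it needs, up to an additive constant. The best constant in Theorem 1 lies between 1 and 31, and we have not determined it. It also remains open whether completion at this threshold can be done efficiently, and how sensitive it is to noise.

## A. Proofs of Propositions 1 and 2

Throughout the appendices, $z_w$ denotes $u_w$ if $w$ is a user and $v_w$ if $w$ is an item.

*Proof of Proposition 1.* Suppose $n\,e(X)<r|X|$ for a set $X$ that is free with respect to some block $B$. Vary only the vectors $z_w$ with $w\in X$. At most $n\,e(X)$ observations depend on them, so the Jacobian of the observations has rank less than $r|X|$. Its rank is locally constant at a generic point, so these vectors can be moved without changing any observation. The tensor does change, because the entries of $M^1$ between $w$ and the opposite side of $B$ determine $z_w$.

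If $\Omega$ is disconnected, double the user vectors and halve the item vectors in one component. This changes $M$ but no observation. ■

*Proof of Proposition 2.* Let $b=6n-3$ and $m=r+b$, and start with a block $B$. Choose three free users. Join each of them to all $b$ free items and to one item of $B$. Join every other free user to all items of $B$.

Each of these other users has $r$ pairs of its own, so we may ignore them in bounding $\nu_B$. A set $X$ of $x$ chosen users and $y$ free items has $e(X)=x(b+1)+(3-x)y$. The function $n\,e(X)-r(x+y)$ is affine in each of $x$ and $y$. At the corners $(0,0)$, $(0,b)$, $(3,0)$, $(3,b)$ its values are $0$, $b$, $rb$, $0$. Hence $\nu_B=n$.

Now take $x=3$ and $y=b$, so that the equations and unknowns are equal in number. The observations between the chosen users and the free items form a $3n\times b$ matrix with rows indexed by $(i,k)$. This matrix has rank at most $r<3n\le b$, so its entries satisfy a nontrivial polynomial identity. The Jacobian therefore has rank less than $r|X|$, and the previous proof applies. ■

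## B. Proofs of Theorems 1 and 2 and Corollary 1

The first step reduces the problem to a linear system. The next three steps exhibit parameters at which that system has only the zero solution. The final steps deduce uniqueness. The lemmas allow the numbers of users and items to differ, provided both are at least $r$.

### B.1. Step 1: Linearization

A *motion* of a generic $M$ is a tensor of the form
$$\dot M^k_{ij}=\xi_i^\top S^kv_j+u_i^\top S^k\xi_j+u_i^\top\dot S^kv_j,$$
with $\xi_w\in\mathbb R^r$ and $\dot S^k\in\mathbb R^{r\times r}$. We call $\Omega$ *$n$-rigid* if, with $n$ slices, only the zero motion vanishes on all observed entries. This compares the ranks of two polynomial matrices, so it does not depend on the choice of generic $M$.

**Lemma 1.** *Let $\Omega$ be $n$-rigid.*

*(i) If $M$ is generic with $n$ slices and $M'$ is a completion, then the entries of $M'$ are algebraic over the field generated by the observations, and every slice of $M'$ has rank $r$.*

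*(ii) If $M$ is generic with $n+1$ slices and $M'$ is a completion with parameters $u_i',v_j',S'^k$, then for every $r\times r$ matrix $S$ there is a matrix $S'$ such that*
$$u_i^\top Sv_j=u_i'^\top S'v_j'\quad\text{for all }(i,j)\in\Omega.\tag{1}$$

*Proof of Lemma 1.* The complex tensors of slice rank at most $r$ form an irreducible variety $\mathcal V$ defined over $\mathbb Q$. Its dimension equals that of the space of motions. By rigidity and the Jacobian criterion, the observations have transcendence degree $\dim\mathcal V$. The entries of $M'$ include the observations and have transcendence degree at most $\dim\mathcal V$. So they are algebraic over the observations, and $M'$ lies on no proper subvariety of $\mathcal V$ defined over $\mathbb Q$. This proves (i).

For (ii), let $K$ be the field generated by all parameters of $M$ except $S^{n+1}$. Apply (i) to the first $n$ slices. The common column and row spaces of $M'$ are those of its first slice, so they are defined over the algebraic closure $\overline K$. Solvability of (1) is therefore a linear condition on $S$ with coefficients in $\overline K$. The matrix $S^{n+1}$ satisfies it, and its entries are algebraically independent over $\overline K$. Hence every $S$ satisfies it. ■

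Suppose now that $\Omega$ contains a block $B$. The user vectors of $B$ form a basis, as do its item vectors. Replacing $\xi_i$ by $\xi_i-gu_i$ and $\dot S^k$ by $\dot S^k+g^\top S^k$ does not change a motion, and likewise for items. So every motion can be written with $\xi_w=0$ at the vertices of $B$. If the motion vanishes on $B$, then $\dot S^k=0$ for all $k$.

Regard each $S^k$ as a bilinear form. We conclude that $\Omega$ is $n$-rigid if the system
$$S^k(\xi_i,z_j)+S^k(z_i,\xi_j)=0\quad\big((i,j)\in\Omega,\ k\le n\big),\qquad \xi_w=0\text{ at the vertices of }B\tag{2}$$
has only the zero solution.

A minor that is nonzero somewhere is nonzero at generic parameters. It therefore suffices to find *one* choice of vectors and of at most $n$ forms, however degenerate, for which (2) forces $\xi=0$.

Both of our choices use a list of forms closed under transposition. For every listed form $S$, every vertex $w$ and every neighbor $w'$, system (2) then gives
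$$S(\xi_w,z_{w'})+S(z_w,\xi_{w'})=0.\tag{3}$$

Both lists include the *link form*, the product of the first coordinates of its two arguments. Every $z_w$ will have a nonzero first coordinate. By (3), the ratio of the first coordinates of $\xi_w$ and $z_w$ only changes sign along an edge. It is zero on $B$, so if $\Omega$ is connected, the first coordinate of every $\xi_w$ vanishes.

Finally, fix distinct real numbers $\alpha_w$, one for each vertex.

### B.2. Step 2: Rigidity from the Minimum Degree

Each equation (3) involves two vertices. Placing the vectors on the moment curve lets us combine equations so that only one vertex remains.

**Lemma 2.** *A connected pattern containing a block is $n$-rigid for all $n\ge2h+3$, where $h=\lceil(r-1)/\delta(\Omega)\rceil$.*

*Proof of Lemma 2.* If $r=1$, the link form suffices. Otherwise $1\le h\le r-1$. Index coordinates from zero and set $z_w=(1,\alpha_w,\dots,\alpha_w^{r-1})$. For $0\le k\le h$, let $x[k]=(x_k,\dots,x_{k+r-h-1})$. Use the link form, the forms $\langle x[k],Gy\rangle$, and their transposes, where $G$ is a generic $(r-h)\times r$ matrix.

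Since $z_w[k+1]=\alpha_wz_w[k]$, combining two instances of (3) gives
$$\langle\xi_w[k+1]-\alpha_w\xi_w[k],\,Gz_{w'}\rangle=0,\qquad 0\le k<h.$$
These are equations in the $r-1$ numbers $\eta_a=\xi_{w,a+1}-\alpha_w\xi_{w,a}$. If $Gz_{w'}$ is the $a$th unit vector, they say that $\eta_a=\dots=\eta_{a+h-1}=0$.

We can cover all indices with $\lceil(r-1)/h\rceil\le\min\{\delta(\Omega),r\}$ such intervals. The vectors of that many neighbors are linearly independent, so some $G$ forces $\eta=0$ at $w$. A generic $G$ then does so at every vertex. Together with $\xi_{w,0}=0$, this gives $\xi_w=0$. ■

### B.3. Step 3: Dividing the Equations

Lemma 2 gives each endpoint half of the equations of a pair. To reach $\nu_B$, the division must vary from pair to pair. We describe it by a few linear orders on the vertices. Each order is assigned a group of slices, whose equations go to the later endpoint.

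In this step and the next, $\Omega$ is connected and contains $B$, and $\nu=\nu_B(\Omega)\le r$. Assume for now that $\nu\ge9$. Set
$$N_1=\nu,\qquad n_c=\lfloor N_c/2\rfloor,\qquad N_{c+1}=\lceil N_c/2\rceil,$$
and let $L$ be the last index with $N_L\ge9$. Then $5\le N_{L+1}\le8$ and $n_L\le8$. For $c\le L$,
$$N_c\ge\tfrac95N_{c+1},\qquad n_c\ge\tfrac49N_c\ge4\left(\tfrac95\right)^{L-c}\ge L+1-c.\tag{4}$$
Let $D_w$ be the degree of $w$.

**Lemma 3.** *There are linear orders $\prec_1,\dots,\prec_L$ on the vertices with the following property. Let $d_c(w)$ be the number of neighbors that precede $w$ in $\prec_c$. Then for every free $w$ and every $c\le L+1$,*
$$\sum_{b<c}n_bd_b(w)+N_cD_w\ge r.\tag{5}$$

*Proof of Lemma 3.* At stage $c$ we maintain, on each edge $e$, nonnegative shares $y_e(w)$ for its two endpoints that sum to $N_c$. We require
$$\sum_{b<c}n_bd_b(w)+\sum_{e\ni w}y_e(w)\ge r$$
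at every free vertex, which implies (5). For $c=1$, such shares exist by Hall's theorem.

Given the shares at stage $c$, replace them by real shares with the same vertex totals that minimize $\sum_{e,w}y_e(w)^2$. Direct each unequally shared edge toward its larger share. There is no directed cycle. Indeed, moving a small amount from head to tail on every edge of such a cycle would preserve the totals and reduce the objective.

Choose $\prec_c$ so that all directed edges point forward. The later endpoint of every edge holds at least $N_c/2\ge n_c$. Subtracting $n_c$ from its share gives the shares for stage $c+1$. ■

For a free vertex $w$, let $c_w$ be the least $c$ with $d_c(w)\ge1$, and set $c_w=L+1$ if there is none. Applying (5) with $c=c_w$, and then (4), gives
$$D_w\ge N_1/N_{c_w}\ge(9/5)^{c_w-1}\ge c_w-1.\tag{6}$$

### B.4. Step 4: Rigidity from the Count

We use the following standard form of Rado's theorem.

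**Lemma 4** (Rado (1942)). *Let $W_1,\dots,W_s$ be subspaces of a finite-dimensional real vector space. The largest dimension of $\operatorname{span}\{f_1,\dots,f_s\}$, over choices $f_a\in W_a$, equals*
$$\min_{E\subseteq\{1,\dots,s\}}\Big(\dim\sum_{a\in E}W_a+s-|E|\Big).$$

**Lemma 5.** *A connected pattern containing a block $B$ is $n$-rigid for all $n\ge\nu_B(\Omega)+30$.*

*Proof of Lemma 5.* Write $\nu=\nu_B(\Omega)$. Every degree is at least $r/\nu$, so Lemma 2 applies with $h\le\nu$. This settles the case $\nu\le8$. Assume that $\nu\ge9$, and use the notation of Step 3.

**Bands.** Let $a_0=0$, $a_c=\lfloor8r/N_c\rfloor$ for $1\le c\le L$, and $a_{L+1}=r$. Divide the coordinates of $\mathbb R^r$ into consecutive *bands* of sizes $q_c=a_c-a_{c-1}$. The last band is nonempty because $N_L\ge9$.

For $2\le c\le L$ we have $N_{c-1}\ge2N_c-1\ge17N_c/9$ and $N_c\le r$. Thus
$$q_c\ge\frac{8r}{N_c}-1-\frac{72r}{17N_c}\ge\frac{47}{17}\cdot\frac r{N_c}.$$
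The same bound holds for $c=1$. By (4),
$$n_cq_c\ge r\quad(c\le L),\qquad\text{and in particular}\qquad 8q_L\ge r.\tag{7}$$

For $x\in\mathbb R^r$, let $x^c$ be its part in band $c$, let $x^{>c}$ be its part in the later bands, and let $\hat x_c$ be the first coordinate of $x^c$. Let $x^+$ be obtained by deleting the first coordinate of every band, and $x^-$ by deleting the last.

**Vectors.** Let $p_w^c=(1,\alpha_w,\dots,\alpha_w^{q_c-1})$. For parameters $\theta,\tau\in(0,1)$, define $z_w$ by
$$z_w^c=\tau^{c-1}s_{w,c}\,p_w^c.$$
Here $s_{w,c}=1$ if $c=L+1$ or $d_c(w)=0$. The remaining scales are chosen algebraically independent, and independently of $\tau$, with $s_{w,c}\in[\theta^\pi,2\theta^\pi]$ where $\pi\ge1$ is the position of $w$ in $\prec_c$. Consequently,
$$s_{w,c}/s_{w',c}\le2\theta\quad\text{whenever }w'\text{ is a neighbor of }w\text{ with }w'\prec_cw.\tag{8}$$

**Forms.** Fix generic matrices $A_{c,k}$ and $G_l$ of conforming sizes, not depending on $\theta$ or $\tau$. In addition to the link form, use the following.

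- *Main forms of type $c$*, for $c\le L$ and $k\le n_c$: $\ \langle x^{>c},A_{c,k}y^c\rangle+\langle y^{>c},A_{c,k}x^c\rangle$.
- *Shift forms*, for $l\le8$: $\ \langle x^+,G_ly^L\rangle$ and $\langle x^-,G_ly^L\rangle$, and their transposes.
- *The scale form* $\ \sum_{c\le L}(\hat x_{c+1}-\tau\hat x_c)\,\hat y_c$, and its transpose.

The total number of forms is $1+(\nu-N_{L+1})+32+2\le\nu+30$.

**The limiting equations.** Suppose that (2) has a solution of unit norm for every $\theta$ and $\tau$. Take a subsequential limit as $\tau\to0$ with $\theta$ fixed, and then another as $\theta\to0$. The result is a unit vector $\xi$ that vanishes at the vertices of $B$. We claim that at each free vertex $w$,
$$\langle\xi_w^{>c},A_{c,k}\,p_{w'}^c\rangle=0\quad\text{for all }c\le L,\ k\le n_c\text{ and neighbors }w'\prec_cw,\tag{9}$$
$$\langle\xi_w^+-\alpha_w\xi_w^-,G_l\,p_{w'}^L\rangle=0\quad\text{for all }l\le8\text{ and neighbors }w',\tag{10}$$
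$$\hat\xi_{w,c}=0\quad\text{for all }c\le c_w.\tag{11}$$

Before passing to the limit, equation (3) for a main form with matrix $A$ reads
$$\langle\xi_w^{>c},Az_{w'}^c\rangle+\langle z_{w'}^{>c},A\xi_w^c\rangle+\langle z_w^{>c},A\xi_{w'}^c\rangle+\langle\xi_{w'}^{>c},Az_w^c\rangle=0.$$
Divide by $\tau^{c-1}s_{w',c}$. The middle two terms vanish as $\tau\to0$, and the last is $O(\theta)$ by (8). This proves (9).

Equation (10) holds even before the limit. It follows by combining the two shift forms, because $z_w^+=\alpha_wz_w^-$.

The link form gives (11) for $c=1$. For the other values, write $\kappa=c_w$, assume $\kappa\ge2$, and set $\eta_c=\tau^{c-1}(\hat\xi_{w,c+1}-\tau\hat\xi_{w,c})$. Equation (3) for the scale form is
$$\sum_{c\le L}s_{w',c}\,\eta_c+\sum_{c\le L}\tau^c(s_{w,c+1}-s_{w,c})\,\hat\xi_{w',c}=0.$$
Since $s_{w,c}=1$ for $c<\kappa$, the second sum is $O(\tau^{\kappa-1})$. So is each $\eta_c$ with $c\ge\kappa$. Hence
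$$\sum_{c<\kappa}s_{w',c}\,\eta_c=O(\tau^{\kappa-1})\quad\text{for every neighbor }w'.$$
For $c<\kappa$, the vertex $w$ precedes all its neighbors in $\prec_c$, so $d_c(w')\ge1$. The coefficients $s_{w',c}$ in this system are therefore algebraically independent. By (6), they form a matrix of full column rank, which does not depend on $\tau$. It follows that $\eta_c=O(\tau^{\kappa-1})$, and so $\hat\xi_{w,c+1}=O(\tau)$, for $c<\kappa$ and fixed $\theta$. This proves (11).

**Solving the limiting equations.** Equations (9)–(11) involve only one vertex. It suffices to show, for each free $w$, that some choice of the $A_{c,k}$ and $G_l$ forces $\xi_w=0$. A generic choice then does so for all $w$ at once, contradicting $\|\xi\|=1$.

Let $Y$ be the subspace defined by (11). Any $q_c$ of the vectors $p_{w'}^c$ are linearly independent. By choosing the matrices, we can therefore prescribe the following linear functionals freely.

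- From (9): $\ell_c=n_c\min\{d_c(w),q_c\}$ functionals *of type $c$*, each depending only on the bands after $c$.
- From (10): $\ell_0=8\min\{D_w,q_L\}$ *shift functionals*, each vanishing on the kernel of $x\mapsto x^+-\alpha_wx^-$. This kernel is spanned by $p_w^1,\dots,p_w^{L+1}$, each placed in its own band.

By (5) and (7), for $1\le c\le L+1$,
$$\ell_0\ge\min\{8D_w,r\},\qquad \Lambda_c:=\sum_{1\le b<c}\ell_b\ge\max\{0,\,r-N_cD_w\}.\tag{12}$$

Apply Lemma 4 in the dual of $Y$. For a set $E$ of these functionals, let $Z_E\subseteq Y$ consist of the vectors annihilated by every allowed choice of the functionals in $E$. We must show that at least $\dim Z_E$ functionals lie outside $E$.

Let $c$ be the least type that occurs in $E$, with $c=L+1$ if none does. Vectors in $Z_E$ are supported on bands $1,\dots,c$, and the $\Lambda_c$ functionals of smaller type lie outside $E$.

*Case 1: $E$ contains no shift functional.* Here $\dim Z_E\le a_c$, so it suffices to show that $a_c\le\ell_0+\Lambda_c$. This is immediate if $8D_w\ge r$. Otherwise $\ell_0\ge8D_w$. For $c\le L$, (12) gives
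$$a_c\le\frac{8r}{N_c}=8D_w+\frac8{N_c}(r-N_cD_w)\le\ell_0+\Lambda_c.$$
For $c=L+1$ we have $N_c\le8$, so $a_c=r\le8D_w+(r-N_cD_w)\le\ell_0+\Lambda_c$.

*Case 2: $E$ contains a shift functional.* By (11), $Z_E$ lies in the span of the vectors $p_w^b$ with $c_w<b\le c$. If $c\le c_w$, then $Z_E=0$. Otherwise (4) gives
$$\dim Z_E\le L+1-c_w\le n_{c_w}\le\ell_{c_w}\le\Lambda_c.$$

So the functionals can be chosen to span the dual of $Y$, which forces $\xi_w=0$. ■

### B.5. Final Steps

*Proof of Theorem 1.* The lower bound is Proposition 1. By Lemmas 2 and 5, it remains to show that $n$-rigidity implies $n^*(\Omega)\le n+1$.

Let $M$ be generic with $n+1$ slices, and let $M'$ be a completion. The block of $M^1$ indexed by $B$ is invertible. So the user vectors and the item vectors of $M'$ on $B$ are bases, and we may change coordinates so that $z_w'=z_w$ at the vertices of $B$. The observations on $B$ then give $S'^k=S^k$ for all $k$.

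For the same reason, $S'=S$ in (1). Since $S$ is arbitrary, $u_iv_j^\top=u_i'v_j'^\top$ for every $(i,j)\in\Omega$. All $z_w$ are nonzero, so the equality $z_w'=z_w$ passes from a vertex to its neighbors. By connectivity, $M'=M$. ■

*Proof of Theorem 2.* Let $n+1$ be the claimed bound, and let $\bar n=r+31\ge n+1$. Write $\Omega'=\Omega\cup F$.

We first establish rigidity. Fix a generic tensor with $n$ slices, and let $\mathcal K_s$ be the space of motions that vanish on $\Omega$ and on the first $s$ random pairs. By Lemmas 2 and 5, $\Omega\cup B$ is $n$-rigid for every block $B$. Restriction to any block is therefore injective on $\mathcal K_s$. In particular, $\dim\mathcal K_0\le nr^2$.

Let $f(e)$ be the amount by which $\dim\mathcal K_s$ drops if the pair $e$ is added. Injectivity gives $\sum_{e\in B}f(e)\ge\dim\mathcal K_s$ for every $B$. Averaging over blocks, a uniformly random pair has $\mathsf E f(e)\ge\dim\mathcal K_s/r^2$. Hence
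$$\Pr(\Omega'\text{ is not }n\text{-rigid})\le\mathsf E\dim\mathcal K_t\le nr^2e^{-t/r^2}.$$

Now delete a user $i$. The pattern $\Omega-i$ is connected, so all its values $\nu_B$ are at most $r$, and the same argument applies with $\bar n$ slices. A random pair avoids $i$ with probability at least $1/2$. So $\Omega'-i$ fails to be $\bar n$-rigid with probability at most $\bar nr^2e^{-t/(2r^2)}$. The total failure probability is at most
$$(m+1)\,\bar nr^2(3m)^{-5}\le64m^4(3m)^{-5}<1/m.$$

Assume that all these rigidity statements hold. Let $M'$ be a completion on $\Omega'$ of a generic $M$ with $n+1$ slices. Append generic slices to $M$ until it has $\bar n$. By Lemma 1(ii), we can extend $M'$ so that it remains a completion. Define the $r\times\bar n$ matrices
$$C_j=[S^1v_j,\dots,S^{\bar n}v_j],\qquad C_j'=[S'^1v_j',\dots,S'^{\bar n}v_j'].$$
Each $C_j$ has rank $r$, since $\bar n\ge r$.

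Fix a user $i$, and let $K_i$ be the field generated by all parameters of $M$ except $u_i$. Apply Lemma 1(i) to $\Omega'-i$. The rows of the user unfolding of $M'$ other than row $i$ have rank $r$ and are algebraic over $K_i$. They span the row space of $[C_1',\dots,C_m']$, so this space is defined over $\overline{K_i}$.

Let $j$ range over the neighbors of $i$. Consider the condition on $u$ that $(u^\top C_j)_j$ lie in the row space of $[C_j']_j$. It is linear, has coefficients in $\overline{K_i}$, and holds at $u=u_i$. So it holds for all $u$. Thus there is a matrix $g_i$ with $C_j=g_iC_j'$ for every neighbor $j$ of $i$.

It follows that each $C_j'$ has rank $r$, so two users with a common neighbor have the same $g_i$. By connectivity, there is one matrix $g$ with $C_j=gC_j'$ for all $j$. Any observed pair $(i,j)$ then gives $u_i'^\top C_j'=u_i^\top gC_j'$, so $u_i'^\top=u_i^\top g$. Therefore $u_i'^\top C_j'=u_i^\top C_j$ for all pairs, and $M'=M$. ■

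*Proof of Corollary 1.* Set
$$p_1=\frac1m\left(\frac{(2+\epsilon)r}{n-5}+C\log m\right),\qquad\lambda=20r^2\log(3m),$$
where $C$ is large in terms of $\epsilon$. For large $C_\epsilon$ we have $p\ge p_1+\lambda/m^2$. So we may couple $\Omega$ to contain two independent sets: a pattern $\Omega_1$ that includes each pair independently with probability $p_1$, and a Poisson$(\lambda)$ number of uniformly random pairs.

With probability tending to one, three events hold. The Poisson number is at least $\lambda/2$. By a Chernoff bound, $\delta(\Omega_1)\ge mp_1/(1+\epsilon/2)\ge2r/(n-5)$. Finally, $\Omega_1$ is 2-connected, as is standard for $p_1\ge C\log m/m$.

On these events, Theorem 2 gives $n^*(\Omega)\le2\lceil(n-5)/2\rceil+4\le n$ with probability at least $1-1/m$. ■
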